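# SketchOGD Revisited: The Expected Error Bound from a Plane Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continual learning algorithm SketchOGD replaces a growing matrix of gradients by a Gaussian sketch of fixed size. Its main guarantee, due to Min, Wright, Bernstein, and Azizan, bounds the expected gradient energy that a sketch of the Gram matrix misses. The standard proof of such a bound passes through a deterministic inequality involving a pseudoinverse, a conditional Gaussian calculation, and the mean of an inverse Wishart matrix. This paper gives a proof that uses none of the three. Rotating two rows of the test matrix leaves the expected projection unchanged. We differentiate this statement once and sum over one index. The argument is self-contained and yields the full theorem without evaluating any integral.

## I. Introduction

A model that learns tasks one after another needs some record of the earlier tasks if it is not to forget them. In orthogonal gradient descent (OGD) [2], the record is a matrix $G$ of past gradients, which grows throughout training. Min, Wright, Bernstein, and Azizan [1] keep a random sketch in its place and call the resulting algorithm SketchOGD.

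The value of the sketch depends on how much of $G$ lies outside its range. For a sketch of $G$ itself, [1] quotes a theorem of Halko, Martinsson, and Tropp [3]. The main theorem proved in [1, Section IV-B] is the expected error bound for Sketching Method 2, which sketches $GG^\top$.

This error is a weighted sum of diagonal entries of a projection, so it is a bounded random variable. The usual analysis replaces it by an unbounded one whose mean can be computed from the Wishart distribution. We work with the projection throughout. The paper contributes the following:

- **§ III-A** A single lemma, obtained by differentiating a rotation, compares the residual in a leading direction with the residuals in the trailing directions.
- **§ III-B** Summing the lemma proves the main theorem of [1]. The same sum proves the bound that [1] quotes from [3].

The whole proof of the main theorem is Appendix A.

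### A. Related Work

*a) Error bounds for sketching:* The proof in [1] adapts the block-matrix argument of [3, Theorems 9.1 and 10.5]. Its deterministic half can be shortened considerably by multiplying the sketch by a pseudoinverse, as in Boutsidis, Drineas, and Magdon-Ismail [4]. Recent treatments of the randomized SVD [5]–[7] likewise prove a deterministic inequality and then average it using Gaussian moment formulas. This is the simplest earlier route known to us, and Section IV compares our proof with it. Saibaba [8] analyzes subspace iteration along these lines, and Palitta and Portaro [9] do so for the sketch $GG^\top\Omega$. Epperly and Webber [10] obtain the sharp rank-dependent bound for $G\Omega$ by passing to a worst-case spectrum.

*b) Expected projections:* Dereziński, Liang, Liao, and Mahoney [11] and Dereziński and Rebrova [12] also study the expected projection directly. They use rank-one updates and concentration, and their estimates carry error terms that depend on the dimension or the stable rank.

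*c) Infinitesimal symmetry:* Differentiating an invariance is a classical device. It underlies the Schwinger–Dyson equations for orthogonal matrices [13] and the use of small rotations in Stein's method [14]. Haff [15] obtained inverse Wishart moments by a related integration by parts. The derivative of a projection, which we rederive, appears in Golub and Pereyra [16]. Our contribution is to obtain the sketching bound from these ideas, an argument we have not seen elsewhere.

## II. Background

### A. Sketched Orthogonal Gradient Descent

Let $G\in\mathbb R^{p\times n}$ hold the past gradients, and fix a sketch size $2\le k\le p$. SketchOGD multiplies each weight update by $I-BB^\top$, where the columns of $B$ are an orthonormal basis for one of three subspaces. In each case $\Omega$ has $k$ columns and independent standard normal entries.

- **Sketching Method 1** uses $\operatorname{range}(G\Omega)$.
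- **Sketching Method 2** uses $\operatorname{range}(GG^\top\Omega)$.
- **Sketching Method 3** uses a subspace containing that of Method 2. Nothing more about it is needed here.

**Definition 1** (Reconstruction error [1]). The error of the basis $B$ is
$$\mathcal E_G(B)=\|(I-BB^\top)G\|_F^2=\operatorname{Tr}\big((I-BB^\top)GG^\top\big).$$

**Definition 2** (Split spectrum [1]). Write $GG^\top=U\Sigma U^\top$, with $U$ orthogonal, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, and $\lambda_1\ge\dots\ge\lambda_p\ge0$. For an integer $0\le\gamma\le k-2$, let $\Sigma_1$ hold the first $\gamma$ eigenvalues and $\Sigma_2$ the rest, and split $U=[U_1\;U_2]$ accordingly. An empty matrix has trace zero. We write $r=\operatorname{rank}G$.

### B. Gaussian Test Matrices

We use only two properties of $\Omega$.

1. For fixed orthogonal $O$, the matrix $O\Omega$ has the same law as $\Omega$. This holds because the density depends only on $\|\Omega\|_F$.
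2. For fixed diagonal $D$, almost surely $\operatorname{rank}(D\Omega)=\min(\operatorname{rank}D,k)$. This holds because each minor of $\Omega$ is a nonzero polynomial in its entries.

## III. Bounds on the Reconstruction Error

This section states the results. Their proofs are collected in the appendix.

### A. Comparing Leading and Trailing Directions

In the eigenbasis of $GG^\top$, the sketch is a Gaussian matrix with rescaled rows. The next lemma is all that we need about such matrices.

**Lemma 1** (Residual comparison). *Let $D=\operatorname{diag}(d_1,\dots,d_p)$ have rank at least $k$, and let $\Omega\in\mathbb R^{p\times k}$ be standard normal. Let $P$ be the orthogonal projection onto $\operatorname{range}(D\Omega)$, and put $R=I-P$. For $1\le i\le\gamma\le k-2$,*
$$(k-\gamma-1)\,d_i^2\,\mathbb E R_{ii}\;\le\;\sum_{j>\gamma}d_j^2\,\mathbb E R_{jj}.\tag{1}$$

*Remark 1.* The constant comes from counting dimensions. The projection $P$ has trace $k$, the leading coordinates account for at most $\gamma$ of it, and the off-diagonal entries cost at most one more.

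### B. Deriving the Bounds

**Theorem 1** (Expected error in Sketching Method 2). *Let $B$ come from Sketching Method 2. If $r\le k$, then $\mathcal E_G(B)=0$ almost surely. Otherwise,*
$$\mathbb E[\mathcal E_G(B)]\le\min_{0\le\gamma\le k-2}\left\{\frac{\operatorname{Tr}(\Sigma_2^2)\operatorname{Tr}(\Sigma_1^{-1})}{k-\gamma-1}+\operatorname{Tr}\Sigma_2\right\}.\tag{2}$$

*Remark 2.* Theorem 1 contains the theorem of [1]. The zero-error case there, $r<\gamma\le k-2$, falls under $r\le k$. The assumption there that $U_1^\top\Omega$ has full rank holds almost surely, so it does not affect the expectation. The bound stated there has an extra factor $\gamma$ in the first term. That term vanishes at $\gamma=0$, so (2) is at least as strong for every $\gamma$. We claim no credit for removing the factor, since the calculation in [1] does not need it either.

*Remark 3.* Enlarging a subspace cannot increase the distance from a gradient to it. Theorem 1 therefore holds for Sketching Method 3 too, as observed in [1].

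Theorem 1 uses Lemma 1 with $D=\Sigma$ and the estimate $R_{jj}\le1$. Taking $D=\Sigma^{1/2}$ covers the remaining method, and estimating $R_{jj}$ more carefully improves both bounds.

**Theorem 2** (Sketching Method 1 and dependence on rank). *Suppose $r>k$ and $0\le\gamma\le k-2$.*

*(a) Sketching Method 1 satisfies $\mathbb E[\mathcal E_G(B)]\le\big(1+\frac{\gamma}{k-\gamma-1}\big)\operatorname{Tr}\Sigma_2$.*

*(b) The bound in (a) and the expression in braces in (2) remain upper bounds for their respective methods after multiplication by $\frac{r-k}{r-\gamma}$.*

*Remark 4.* Part (a) is the bound from [3]. For Method 1, part (b) is the real Gaussian case of [10, Theorem 3.2], which is optimal by [10, Theorem 3.3]. Thus Lemma 1 is strong enough to give the best worst-case constant for that method.

On the way to its main theorem, [1] proves a deterministic estimate. Our proof does not use it. We include it, with the standard short argument in the spirit of [4], so that every sketching bound of [1] is proved here.

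**Theorem 3** (Deterministic error in Sketching Method 2). *Fix $\Omega$, let $B$ come from Sketching Method 2, and put $\Omega_1=U_1^\top\Omega$ and $\Omega_2=U_2^\top\Omega$. Suppose $\Omega_1$ has full row rank. If $\gamma>r$, then $\mathcal E_G(B)=0$. Otherwise,*
$$\mathcal E_G(B)\le\|\Sigma_2\Omega_2\Omega_1^\dagger\Sigma_1^{-1/2}\|_F^2+\|\Sigma_2^{1/2}\|_F^2.$$

## IV. Discussion

Even with the block-matrix estimates of [1] removed, the earlier route to Theorem 1 has three stages.

1. Prove Theorem 3 by means of the pseudoinverse $\Omega_1^\dagger$.
2. Note that $\Omega_1$ and $\Omega_2$ are independent, condition on $\Omega_1$, and apply the formula $\mathbb E\|M\Omega_2N\|_F^2=\|M\|_F^2\|N\|_F^2$.
3. Apply the formula $\mathbb E(\Omega_1\Omega_1^\top)^{-1}=I/(k-\gamma-1)$.

The third stage supplies the constant, and short accounts usually cite it. Its standard proof takes three further steps. A Schur complement expresses a diagonal entry of the inverse as a reciprocal squared distance. A second conditioning shows that the squared distance is $\chi^2_{k-\gamma+1}$. A gamma integral then gives the mean of its reciprocal. Working with one eigenvector at a time amounts to taking one column of $\Omega_1^\dagger$, and it still requires both conditionings and the integral.

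Appendix A replaces all three stages by one derivative and one sum. It involves no pseudoinverse, conditioning, or auxiliary distribution, and every random variable that it averages is bounded. Beyond the two properties in Section II-B, it uses only elementary calculus and the identities $P=P^\top=P^2$ and $\operatorname{Tr}P=k$.

*a) Future Work:* The earlier route also gives tail bounds, and its first stage applies to test matrices that are not rotation invariant. Our argument addresses neither. Rotating nonlinear functions of $P$ may give comparably short proofs for higher moments.

## V. Conclusion

The expected error guarantee for SketchOGD follows from the invariance of the test matrix under plane rotations. Each rotation relates one leading direction to one trailing direction, and the trace of the projection turns these relations into the bound.

## Appendix

### A. Proof of the Main Theorem

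**Proof of Lemma 1 (Residual comparison).** Fix $j>\gamma$ and let $K=e_ie_j^\top-e_je_i^\top$. Since $DKD$ is skew-symmetric, $e^{tDKD}$ is a rotation. Hence the law of
$$Y(t)=De^{tDKD}\Omega$$
does not depend on $t$. Its derivative is
$$\dot Y=LY,\qquad L=D^2K=d_i^2e_ie_j^\top-d_j^2e_je_i^\top.$$
Almost surely $Y(t)=e^{tL}D\Omega$ has rank $k$ for all $t$, so the projection $P(t)=Y(Y^\top Y)^{-1}Y^\top$ is smooth in $t$.

Differentiating $PY=Y$ gives $\dot PY=RLY$. Since $P$ and $Y$ have the same range, $\dot PP=RLP$. Differentiating $P=P^2$ now gives
$$\dot P=RLP+(RLP)^\top.$$
This has operator norm at most $2\|L\|$, so we may differentiate the constant $\mathbb EP(t)$ under the expectation to get $\mathbb E\dot P(0)=0$. Because $P_{ij}=-R_{ij}$, the $(i,j)$ entry of this equation reads
$$d_i^2\,\mathbb E\big[R_{ii}P_{jj}-R_{ij}^2\big]=d_j^2\,\mathbb E\big[R_{jj}P_{ii}-R_{ij}^2\big].\tag{3}$$

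Sum (3) over $j>\gamma$. Diagonal entries of an orthogonal projection lie in $[0,1]$, so the right side is at most $\sum_{j>\gamma}d_j^2\,\mathbb ER_{jj}$. The left side is at least $(k-\gamma-1)\,d_i^2\,\mathbb ER_{ii}$, because
$$\sum_{j>\gamma}P_{jj}\ge\operatorname{Tr}P-\gamma=k-\gamma,\qquad\sum_{j>\gamma}R_{ij}^2\le(R^2)_{ii}=R_{ii}.\qquad\blacksquare$$

**Proof of Theorem 1 (Expected error in Sketching Method 2).** Replacing $G$ and $\Omega$ by $U^\top G$ and $U^\top\Omega$ preserves both the error and the law of $\Omega$. We may therefore assume $GG^\top=\Sigma$.

If $r\le k$, then almost surely $\operatorname{range}(\Sigma\Omega)=\operatorname{range}\Sigma=\operatorname{range}G$, and the error is zero. Otherwise, Lemma 1 with $D=\Sigma$ gives, for every $0\le\gamma\le k-2$,
$$\mathbb E[\mathcal E_G(B)]=\sum_{i=1}^p\lambda_i\,\mathbb ER_{ii}\le\frac{\operatorname{Tr}(\Sigma_1^{-1})}{k-\gamma-1}\sum_{j>\gamma}\lambda_j^2\,\mathbb ER_{jj}+\sum_{j>\gamma}\lambda_j\,\mathbb ER_{jj}.\tag{4}$$
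Since $R_{jj}\le1$, this proves (2). $\blacksquare$

### B. Proofs of the Additional Results

**Proof of Theorem 2 (Sketching Method 1 and dependence on rank).** (a) The columns of $U^\top G\Omega$ are independent centered Gaussians with covariance $\Sigma$. This matrix therefore has the law of the sketch in Lemma 1 with $D=\Sigma^{1/2}$, and
$$\mathbb E[\mathcal E_G(B)]=\sum_{i=1}^p\lambda_i\,\mathbb ER_{ii}\le\Big(1+\frac{\gamma}{k-\gamma-1}\Big)\sum_{j>\gamma}\lambda_j\,\mathbb ER_{jj}.\tag{5}$$
Now use $R_{jj}\le1$.

(b) In the setting of Lemma 1, let $D$ be $\Sigma$ or $\Sigma^{1/2}$, and let $\omega_l^\top$ denote the rows of $\Omega$. The entry $R_{jj}$ is the squared distance from $e_j$ to $\operatorname{range}(D\Omega)$. For $j\le r$, this gives
$$R_{jj}=\min_{x\in\mathbb R^k}\Big\{(1-\omega_j^\top x)^2+\sum_{l\ne j}(d_l/d_j)^2(\omega_l^\top x)^2\Big\}.$$
For $i<j\le r$, exchanging $\omega_i$ and $\omega_j$ turns this into the formula for $R_{ii}$, except that each weight is at least as large. The exchange preserves the law of $\Omega$, so $\mathbb ER_{ii}\le\mathbb ER_{jj}$. Also $\sum_{j\le r}R_{jj}=r-k$ almost surely, since $P_{jj}=0$ for $j>r$.

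Chebyshev's sum inequality states that oppositely ordered sequences of length $N$ satisfy $\sum a_jb_j\le N^{-1}\sum a_j\sum b_j$. For $s=1,2$, it yields
$$\sum_{\gamma<j\le r}\lambda_j^s\,\mathbb ER_{jj}\le\frac{r-k}{r-\gamma}\operatorname{Tr}(\Sigma_2^s).$$
Substitute these estimates into (4) and (5), where the terms with $j>r$ vanish. $\blacksquare$

**Proof of Theorem 3 (Deterministic error in Sketching Method 2).** The projection $R=I-BB^\top$ annihilates $GG^\top\Omega=U_1\Sigma_1\Omega_1+U_2\Sigma_2\Omega_2$. Since $\Omega_1\Omega_1^\dagger=I$,
$$RU_1\Sigma_1=-RU_2\Sigma_2\Omega_2\Omega_1^\dagger.$$
If $\gamma>r$, then $\Sigma_2=0$, so $RGG^\top=0$ and the error vanishes. Otherwise $\Sigma_1$ is invertible, and
$$\begin{aligned}\mathcal E_G(B)&=\|RU_1\Sigma_1^{1/2}\|_F^2+\|RU_2\Sigma_2^{1/2}\|_F^2\\&=\|RU_2\Sigma_2\Omega_2\Omega_1^\dagger\Sigma_1^{-1/2}\|_F^2+\|RU_2\Sigma_2^{1/2}\|_F^2.\end{aligned}$$
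The claim follows because $RU_2$ has operator norm at most one. $\blacksquare$
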